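\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\dd}{\mathrm{d}}

\title{Marginal Densities, Factor Graph Duality, and\\ the Law of Total Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Molkaraie's theorem that corresponding marginals of a primal normal factor graph and of its dual, each divided by its local factor, form a discrete Fourier transform pair. We exhibit the two models as the marginals of one complex-valued function, under which the variables of either model are conditionally independent given those of the other. The edge mapping and the vertex mapping are then the law of total probability, read in its two directions. The only input from Fourier analysis is the inversion formula in one variable; the duality of the partition functions comes out as a by-product. The proof covers arbitrary graphs, binary and non-binary alphabets, and negative or complex dual factors.
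\end{abstract}

\section{INTRODUCTION}

Inference in a graphical model usually comes down to finding marginals of a global probability mass function (PMF). In large models these have to be estimated, and it helps to have a second representation in which estimation may be easier. The dual normal factor graph (NFG) is such a representation~\cite{Forney01,AM11}. For a ferromagnetic Ising model in a positive field, for instance, the dual configurations can be sampled approximately in polynomial time~\cite{JS93}.

Molkaraie showed how to carry marginals between the two domains: after division by the local factors, corresponding marginals are related by a discrete Fourier transform (DFT). In~\cite{Mo20}, this is proved for the edges of binary models (Proposition~3), stated for the vertices (Proposition~4), and outlined for non-binary models (Section~7). A fuller treatment appears in~\cite{Mo22}.

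The proofs that we know start from a global duality theorem. In~\cite{Mo20,Mo22}, one factor is replaced by a delta function, and the NFG duality theorem~\cite{AM11,Forney18} is applied to the resulting intermediate NFG. This relates the extrinsic messages in the two domains. A second application, to the original NFG, turns messages into marginals. The shortest alternative known to us comes from decoding via the dual code, which goes back to Hartmann and Rudolph~\cite{HR76}. In Forney's concise version~\cite[Section~V]{Forney09}, one replaces a factor by indeterminates and applies the Poisson summation formula to a code and its orthogonal code. This again relates messages, which must then be normalized. A related identity for circle-valued spins is~\cite[Lemma~2.1]{EL23}.

In this paper, we obtain the mappings by conditioning instead. We write down one function of the primal and the dual variables together, and observe that it is a product over the edges for fixed primal variables and a product over the vertices for fixed dual variables. Each mapping follows by leaving one variable unsummed. The proof needs no prior duality theorem, no orthogonal code, no intermediate model, and no messages.

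The device of a joint model with two product conditionals is borrowed from the Edwards--Sokal coupling of the Potts and random-cluster models~\cite{ES88}. Our joint function is the summand of the classical character expansion of the partition function (see~\cite{Savit80} or, recently, \cite[Section~5.1]{IC26}), and Forney's hybrid model~\cite[Section~III]{Forney18} likewise has a part in each domain. Our contribution is the observation, which we have not seen elsewhere, that Molkaraie's local mappings are exactly the conditionals of this summand.

Sections~\ref{sec:P} and~\ref{sec:D} define the models. The whole proof is in Sections~\ref{sec:J} and~\ref{sec:M}.

\section{THE PRIMAL MODEL}
\label{sec:P}

Let $\G=(\VV,\EE)$ be a finite graph with arbitrarily oriented edges, and let $\calA=\mathbb{Z}/q\mathbb{Z}$ with $q\ge2$. A configuration $\x\in\calA^{\VV}$ assigns to the edge $e=(i,j)$ the value $y_e=x_i-x_j$. In short, $\y=M\x$, where $M$ is the oriented incidence matrix of $\G$.

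Given factors $\psi_e,\phi_v\colon\calA\to\mathbb{R}_{\ge0}$, the primal PMF is
\begin{equation}
\label{eq:P}
\pi_\pp(\x)=\frac{1}{Z_\pp}\prod_{e\in\EE}\psi_e(y_e)\prod_{v\in\VV}\phi_v(x_v),
\end{equation}
with normalization constant $Z_\pp>0$. We write $\pi_{\pp,e}(a)$ for the sum of $\pi_\pp(\x)$ over all $\x$ with $y_e=a$, and $\pi_{\pp,v}(a)$ for its sum over all $\x$ with $x_v=a$.

\section{THE DUAL MODEL}
\label{sec:D}

Put $\omega=e^{-2\pi\mathrm{i}/q}$. The DFT of a function $f$ on $\calA$, and its inverse, are
\begin{equation}
\label{eq:DFT}
\tilde f(b)=\sum_{a\in\calA}f(a)\,\omega^{ab},
\qquad
f(a)=\frac1q\sum_{b\in\calA}\tilde f(b)\,\omega^{-ab}.
\end{equation}
(Each formula implies the other, since the geometric sum $\sum_{b}\omega^{kb}$ equals $q$ for $k=0$ and vanishes for all other $k\in\calA$.)

In the dual NFG, the free variables are $\ty\in\calA^{\EE}$, and the zero-sum constraints at the vertices determine $\tx=-M^{\mathsf T}\ty$. The minus sign is immaterial when all factors are even functions, as in binary models and in the Potts model. Since $\x^{\mathsf T}M^{\mathsf T}\ty=(M\x)^{\mathsf T}\ty$, every pair $(\x,\ty)$ satisfies
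\begin{equation}
\label{eq:adj}
\sum_{v\in\VV}x_v\tilde x_v=-\sum_{e\in\EE}y_e\tilde y_e .
\end{equation}

The dual model is
\begin{equation}
\label{eq:D}
\pi_\dd(\ty)=\frac{1}{Z_\dd}\prod_{e\in\EE}\tilde\psi_e(\tilde y_e)\prod_{v\in\VV}\tilde\phi_v(\tilde x_v),
\end{equation}
where $Z_\dd$ is the sum of the product over all $\ty$. We will see that $Z_\dd\ne0$. The marginals $\pi_{\dd,e}(b)$ and $\pi_{\dd,v}(b)$ are the sums of $\pi_\dd(\ty)$ over all $\ty$ with $\tilde y_e=b$ and with $\tilde x_v=b$, respectively.

If the dual factors are nonnegative, then $\pi_\dd$ is a PMF. We do not assume this: a marginal of a complex-valued function is simply the corresponding partial sum.

\section{THE JOINT MODEL}
\label{sec:J}

For $\x\in\calA^{\VV}$ and $\ty\in\calA^{\EE}$, define
\begin{align}
\mu(\x,\ty)
&=\frac{1}{Z_\pp}\prod_{v\in\VV}\phi_v(x_v)\prod_{e\in\EE}\Big[\frac1q\,\tilde\psi_e(\tilde y_e)\,\omega^{-y_e\tilde y_e}\Big]
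\label{eq:A}\\
&=c\,\prod_{e\in\EE}\tilde\psi_e(\tilde y_e)\prod_{v\in\VV}\Big[\phi_v(x_v)\,\omega^{x_v\tilde x_v}\Big].
\label{eq:B}
\end{align}
The two lines agree by~\eqref{eq:adj}, with the constant $c=q^{-|\EE|}/Z_\pp$.

\begin{proposition}
\label{prop:joint}
The marginals of $\mu$ in $\x$ and in $\ty$ are $\pi_\pp$ and $\pi_\dd$.
\end{proposition}

\begin{proof}
For fixed $\x$, each bracket in~\eqref{eq:A} depends only on its own variable $\tilde y_e$, and sums to $\psi_e(y_e)$ by~\eqref{eq:DFT}. Hence $\sum_{\ty}\mu(\x,\ty)=\pi_\pp(\x)$, and $\mu$ has total sum one.

For fixed $\ty$, each bracket in~\eqref{eq:B} depends only on its own variable $x_v$, and sums to $\tilde\phi_v(\tilde x_v)$. Hence $\sum_{\x}\mu(\x,\ty)$ is $c$ times the product in~\eqref{eq:D}. As the total sum is one, $cZ_\dd=1$, and this marginal is $\pi_\dd(\ty)$.
\end{proof}

\section{MARGINAL DENSITIES IN THE TWO DOMAINS}
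\label{sec:M}

A bracket divided by its sum plays the role of a conditional PMF: that of $\tilde y_e$ given $\x$ in~\eqref{eq:A}, and that of $x_v$ given $\ty$ in~\eqref{eq:B}. Averaging these conditionals gives the two parts of Molkaraie's theorem. In each statement we assume only that the displayed denominators are nonzero; Remark~\ref{rem:zeros} deals with the remaining case.

\begin{proposition}
\label{prop:edge}
At an edge $e\in\EE$,
\begin{equation}
\label{eq:edge}
\frac{\pi_{\pp,e}(a)}{\psi_e(a)}=\sum_{b\in\calA}\frac{\pi_{\dd,e}(b)}{\tilde\psi_e(b)}\,\omega^{ab},\qquad a\in\calA .
\end{equation}
\end{proposition}

\begin{proof}
Sum~\eqref{eq:A} over $\ty$ as before, but with $\tilde y_e$ held at $b$. The bracket of $e$ now contributes a single term in place of its sum $\psi_e(y_e)$, so
\[
\sum_{\ty\colon\tilde y_e=b}\mu(\x,\ty)=\pi_\pp(\x)\cdot\frac{\tilde\psi_e(b)\,\omega^{-y_eb}}{q\,\psi_e(y_e)} .
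\]
Summing over $\x$ and using Proposition~\ref{prop:joint}, we get
\begin{equation}
\label{eq:edgeinv}
\pi_{\dd,e}(b)=\sum_{a\in\calA}\pi_{\pp,e}(a)\cdot\frac{\tilde\psi_e(b)\,\omega^{-ab}}{q\,\psi_e(a)} .
\end{equation}
Thus $\pi_{\dd,e}/\tilde\psi_e$ is the inverse DFT of $\pi_{\pp,e}/\psi_e$, which is~\eqref{eq:edge}.
\end{proof}

\begin{proposition}
\label{prop:vertex}
At a vertex $v\in\VV$,
\begin{equation}
\label{eq:vertex}
\frac{\pi_{\pp,v}(a)}{\phi_v(a)}=\sum_{b\in\calA}\frac{\pi_{\dd,v}(b)}{\tilde\phi_v(b)}\,\omega^{ab},\qquad a\in\calA .
\end{equation}
\end{proposition}

\begin{proof}
In the same way, summing~\eqref{eq:B} over $\x$ with $x_v$ held at $a$ gives
\[
\sum_{\x\colon x_v=a}\mu(\x,\ty)=\pi_\dd(\ty)\cdot\frac{\phi_v(a)\,\omega^{a\tilde x_v}}{\tilde\phi_v(\tilde x_v)} .
\]
Now sum over $\ty$. The left side becomes $\pi_{\pp,v}(a)$ by Proposition~\ref{prop:joint}, and grouping the right side by $b=\tilde x_v$ yields~\eqref{eq:vertex}.
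\end{proof}

\begin{remark}
The equality $cZ_\dd=1$ reads $Z_\dd=q^{|\EE|}Z_\pp$. This is the NFG duality theorem for the models~\eqref{eq:P} and~\eqref{eq:D}, scale factor included. Here it says only that the two marginals of $\mu$ have the same total.
\end{remark}

\begin{remark}
\label{rem:zeros}
The mappings survive when a denominator vanishes, provided that it is first cancelled from the marginal above it. Let $S_e(a)$ be the sum, over all $\x$ with $y_e=a$, of the product of all primal factors other than $\psi_e$. Define $\tilde S_e(b)$ likewise in the dual model. The ratios in~\eqref{eq:edge} are $S_e(a)/Z_\pp$ and $\tilde S_e(b)/Z_\dd$, so~\eqref{eq:edge} states that
\[
q^{|\EE|}S_e(a)=\sum_{b\in\calA}\tilde S_e(b)\,\omega^{ab}.
\]
Neither side involves $\psi_e$. We may therefore take $\psi_e=1+\delta$, where $\delta$ is the Kronecker delta. Then $\psi_e$, $\tilde\psi_e=1+q\delta$, and $Z_\pp$ are all positive, and Proposition~\ref{prop:edge} applies. The identity thus holds in every model, which also recovers~\cite[Proposition~2]{Mo20}. The same argument works at a vertex.
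\end{remark}

\section{DETAILS FOR THE ISING MODEL}

For $q=2$ we have $\omega=-1$, and Proposition~\ref{prop:edge} takes the form given in~\cite[Proposition~3]{Mo20}:
\[
\begin{bmatrix}\pi_{\pp,e}(0)/\psi_e(0)\\[3pt] \pi_{\pp,e}(1)/\psi_e(1)\end{bmatrix}
=\begin{bmatrix}1&1\\[3pt]1&-1\end{bmatrix}
\begin{bmatrix}\pi_{\dd,e}(0)/\tilde\psi_e(0)\\[3pt] \pi_{\dd,e}(1)/\tilde\psi_e(1)\end{bmatrix}.
\]

In the Ising model with couplings $J_e$ at inverse temperature $\beta$, the edge factors are $\psi_e(0)=e^{\beta J_e}$ and $\psi_e(1)=e^{-\beta J_e}$. The vector $\ty$ marks the edges of a subgraph in the high-temperature expansion, and $\tx$ marks its vertices of odd degree. For $b=1$, equation~\eqref{eq:edgeinv} becomes
\[
\pi_{\dd,e}(1)=\frac{1-e^{-2\beta J_e}}{2}\,\pi_{\pp,e}(0)+\frac{1-e^{2\beta J_e}}{2}\,\pi_{\pp,e}(1).
\]
The two coefficients are the conditional weights of the event that $e$ lies in the subgraph, given that the spins at its ends agree or disagree. The second is negative when $J_e>0$. Hence $\mu$ can be signed even when both of its marginals are PMFs and, unlike the Edwards--Sokal coupling, it does not provide a sampling algorithm. The proof is unaffected, since it only rearranges finite sums.

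\section{GENERALIZATION TO OTHER MODELS}

The graph entered only through~\eqref{eq:adj}, which holds for every integer matrix $M$. The proofs therefore also cover factors that depend on a linear combination of more than two variables. Moreover, $\calA$ may be any finite abelian group: write it as a product of cyclic groups, let $q=|\calA|$, and read $\omega^{ab}$ as the product of the corresponding terms for the components.

The argument also applies to $\calA=\mathbb{R}$, with integrals for sums, $e^{-\mathrm{i}ab}$ for $\omega^{ab}$, and $2\pi$ for $q$. Suppose that all primal factors are nonnegative and integrable, that each $\psi_e$ is continuous with an integrable transform, and that $Z_\pp>0$. Then the inversion formula holds pointwise for $\psi_e$, and $|\mu|$ is a product of integrable functions of one variable each. Fubini's theorem justifies the same rearrangements, and for denominators without zeros we obtain
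\[
\frac{\pi_{\dd,e}(b)}{\tilde\psi_e(b)}=\frac{1}{2\pi}\int\frac{\pi_\pp(\x)}{\psi_e(y_e)}\,e^{\mathrm{i}y_eb}\,d\x,
\qquad
\frac{\pi_{\pp,v}(a)}{\phi_v(a)}=\int\frac{\pi_\dd(\ty)}{\tilde\phi_v(\tilde x_v)}\,e^{-\mathrm{i}a\tilde x_v}\,d\ty .
\]
This gives the mappings for the Gaussian models of~\cite{KM26}, with no need for Dirac deltas.

\section{CONCLUSION}

We showed that the primal and the dual model are the two marginals of one function, which factors over the edges in one direction and over the vertices in the other. Molkaraie's mappings are the conditionals of this function. This also explains why they are local and do not depend on the graph: each conditional is a single bracket divided by its own sum.

\end{document}
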